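# One Unidentified Strictly Passive Agent in a Passivity-Short Network: A Sharp Threshold for Polynomial Gain under Relative Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharf and Zelazo showed that feedback of relative outputs can passivate a network whose passivity indices have a positive sum. We study what relative outputs can achieve beyond this condition when it is not known which agents are passive. We consider $n$ SISO agents with a common operating point. Each has a shortage of output passivity of at most $\sigma$, and one unidentified agent has a surplus $\rho$. The controller is deterministic and causal, reads all relative outputs, and may act on each agent separately. We prove that a finite-dimensional linear time-invariant controller can guarantee a finite $L_2$ gain if and only if $\rho>(n-1)\sigma$, which is the sum condition. For nonlinear controllers we find a threshold that does not depend on $n$. If $\sigma/\rho<(\sqrt2-1)/2$, an explicit adaptive protocol has gain polynomial in $n$, and its gain is bounded when a fixed fraction of the agents has the surplus. If $\sigma/\rho>(\sqrt2-1)/2$, the optimal gain is finite but grows faster than every polynomial. For $\sigma>\rho$ it lies between $e^{cn/\log n}$ and $C^n$. We illustrate the results on a traffic model.

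## I. Introduction

Passivity lets a designer certify a large network from one inequality per agent [2]. Its equilibrium-independent versions [3], [4] also identify the limit of a diffusively coupled network as the solution of a network optimization problem. Agents that are short of passivity can be brought into this theory by local loop transformations [5], [6], provided each agent measures its own output.

Sharf and Zelazo [1] asked whether relative outputs are enough. They showed that a strong diffusive coupling passivates the network when the output passivity indices have a positive sum. They noted that this condition can fail in open networks, and in that case they required a self-sensing agent. Later work treats compensation of known input passivity indices [7], [8]. Adaptive edge gains have been used to synchronize passivity-short agents [9], but synchronization does not by itself stabilize their common motion.

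A valuable feature of the controller in [1] is that it need not know *which* agents are passive. If a strictly passive agent is known, stabilization by relative outputs is easy, since all the others can follow it. In an open network, or on a road with drowsy drivers, that knowledge is missing. We therefore ask how much shortage one unidentified passive agent can compensate, and at what cost in closed-loop gain.

Switching among candidate controllers is a classical way to obtain stability [10]. Nonlinear control of uncertain model families, and the gain it can achieve, are studied in [11], [12], and an exponential cost of controlling an unknown linear system is proved in [13]. Critical constants for stabilizability under Lipschitz uncertainty appear in [14] and, for networks, in [15]. To our knowledge, the question above has not been addressed.

This paper makes three contributions. First, the sum condition of [1] is the exact limit of linear time-invariant (LTI) relative feedback for this problem, even with directed, signed or dynamic couplings. Second, a protocol that gives more weight to the agents requiring more control effort achieves polynomial gain whenever the ratio of shortage to surplus is below $(\sqrt2-1)/2\approx0.207$. The sum condition needs this ratio to be below $1/(n-1)$. Third, the constant is sharp among all deterministic causal relative controllers. The critical ratio itself is left open.

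Section II sets up the problem. Section III states the main theorem and constructs the controllers, and Section IV proves the lower bounds. Section V discusses a traffic model.

*Notations.* The graph $\mathcal G=(\mathbb V,\mathbb E)$ is connected, with $n\ge2$ vertices and incidence matrix $\mathcal E$. We write $\mathbf 1$ for the all-one vector, $\mathbf E$ for expectation, $\|x\|_T^2=\int_0^T|x|^2dt$, and $L_{2e}$ for the locally square-integrable signals. The letters $c,C$ denote positive constants that may change between occurrences and depend only on $\rho$ and $\sigma$.

## II. Passivity and Relative Feedback

Each agent $\Sigma_i$ is a SISO system with state $x_i$. It may be static, nonlinear or time-varying.

**Definition 1.** A system with input $u$ and output $y$ *has index* $\rho_0\in\mathbb R$ with respect to $(\mathrm u,\mathrm y)$ if there is a storage function $S\ge0$ such that all trajectories satisfy, in integral form,
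$$\dot S\le(u-\mathrm u)(y-\mathrm y)-\rho_0(y-\mathrm y)^2. \tag{1}$$

We use the following result.

**Theorem 1** ([1, Theorem 3 and its proof]). *There are edge gains $\beta_e$ making $\operatorname{diag}(\rho_i)+\mathcal E\operatorname{diag}(\beta_e)\mathcal E^T$ positive definite if and only if $\sum_i\rho_i>0$. In that case every sufficiently large uniform gain works.*

The designer knows $n$, two numbers $\rho,\sigma>0$, and only the following about the agents.

**Assumption 1.** With respect to $(0,0)$, every agent has index $-\sigma$, and at least one agent has index $\rho$. We call an agent of index $\rho$ *strict*.

Agent $i$ receives the input $u_i+v_i$, where $u$ is the control and $v$ is a disturbance. Operating points $(\mathrm u_i,\mathrm y)$ with a common, possibly unknown, output $\mathrm y$ are covered by replacing $y_i$ with $y_i-\mathrm y$ and $v_i$ with $v_i-\mathrm u_i$.

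**Definition 2.** A *relative feedback* is a law $u=\Pi(\mathcal E^Ty)$, where $\Pi$ is a deterministic causal map on $L_{2e}$. We require it to be well posed with static agents: for each $a>\rho$ and $w\in L_{2e}$, the equations
$$y=w+u/a,\qquad u=\Pi(\mathcal E^Ty) \tag{2}$$
have a unique solution, which depends causally on $w$. The feedback *has gain* $\gamma$ if there is a constant $b$ such that
$$\max_i\|y_i\|_T^2\le\gamma\max_i\big(S_i(x_i(0))+\|v_i\|_T^2\big)+b \tag{3}$$
for all agents satisfying Assumption 1, all $T$, and all closed-loop solutions with square-integrable signals on $[0,T]$. We let $\gamma_n$ be the infimum of the gains of all relative feedbacks.

A relative feedback may use all the relative outputs and need not satisfy $\mathbf 1^Tu=0$. In particular, $\gamma_n$ is the same for all connected graphs. When $v=0$, a finite gain implies $y\in L_2$.

## III. Network Adaptation and Stabilization

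Let $s_*=(\sqrt2-1)/2$. The main result is the following.

**Theorem 2.** *Under Assumption 1:*

i) *A finite-dimensional LTI relative feedback with finite gain exists if and only if $\rho>(n-1)\sigma$.*

ii) *If $\sigma/\rho<s_*$, then $\gamma_n\le Cn^p$, where $p$ depends only on $\rho$ and $\sigma$.*

iii) *If $\sigma/\rho>s_*$, then $\gamma_n\ge n^{\log n/(40\log\log n)}$ for all sufficiently large $n$.*

iv) *For all $\rho,\sigma>0$ we have $\gamma_n\le C^n$. If $\sigma>\rho$, then $\gamma_n\ge e^{cn/\log n}$ for all sufficiently large $n$.*

This section proves i) and the upper bounds.

### A. Linear Feedback and the Sum Condition

*Proof of Theorem 2 i).* Suppose $\rho>(n-1)\sigma$. By Theorem 1, a single $\beta$ makes $\operatorname{diag}(\rho_i)+\beta\mathcal E\mathcal E^T$ positive definite for all $n$ positions of the strict agent. Summing (1) with $u=-\beta\mathcal E\mathcal E^Ty$ gives (3).

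Conversely, take an LTI feedback with finite gain. Fix a real $s>0$ exceeding the real parts of its modes, and let $-K$ be its transfer matrix from $y$ to $u$ at $s$. Then $K\mathbf 1=0$.

Call $a\in\mathbb R^n$ admissible if all $a_i\ge-\sigma$ and some $a_j\ge\rho$. Suppose $(K+\operatorname{diag}(a))y_0=0$ for an admissible $a$ and some $y_0\ne0$. Let agent $i$ be the static gain $1/a_i$ if $a_i\neq0$, and $\dot y_i=s(y_i+(u_i+v_i)/\sigma)$ otherwise. These agents satisfy Assumption 1. The signal $y=y_0e^{st}$ is a closed-loop solution with $v=\operatorname{diag}(a)y-u=o(e^{st})$, which contradicts (3).

The admissible set is connected and contains large multiples of $\mathbf 1$. Hence $\det(K+\operatorname{diag}(a))>0$ on it. Put $M=K-\sigma I$. Sending some of the $a_i$ to infinity, with the rest equal to $-\sigma$, shows that all proper principal minors of $M$ are nonnegative. Let $\bar m\ge0$ be the average of those of order $n-1$. Expanding the determinant gives
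$$0=\det(M+\sigma I)\ge\det M+n\sigma\bar m .$$
Averaging over the $n$ vectors $a$ with one entry $\rho$ and all others $-\sigma$ gives $\det M+(\rho+\sigma)\bar m>0$. Therefore $\rho+\sigma>n\sigma$. ∎

### B. Adaptive Network Weights

We first absorb the disturbance. Fix $\varepsilon\in(0,\rho)$, with $(\sigma+\varepsilon)/(\rho-\varepsilon)<s_*$ if $\sigma/\rho<s_*$. In the controllers and estimates of the rest of this section, $\rho$ and $\sigma$ stand for $\rho-\varepsilon$ and $\sigma+\varepsilon$. Given a solution on $[0,T]$, put
$$E_0=\max_i\Big(S_i(x_i(0))+\tfrac1{4\varepsilon}\|v_i\|_T^2\Big).$$
Since $v_iy_i\le\varepsilon y_i^2+v_i^2/(4\varepsilon)$, every agent $i$ and every strict agent $j$ satisfy, for $t\le T$,
$$W_i(t):=E_0+\int_0^t(u_iy_i+\sigma y_i^2)\ge0,\qquad E_0+\int_0^t(u_jy_j-\rho y_j^2)\ge0. \tag{4}$$

For a probability vector $\pi(t)$, consider the feedback
$$u_i=-\beta r_i,\qquad r_i=\sum_k\pi_k(y_i-y_k),\qquad\beta=\rho+2\sigma. \tag{5}$$
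Thus $r_i=y_i-\ell$, where $\ell=\sum_k\pi_ky_k$ is not measured. The controller can compute
$$q=\sum_i\pi_ir_i^2,\qquad Z(t)=1+\max_i\|r_i\|_t^2 .$$
The next lemma shows that the effort spent on a strict agent reveals the size of $\ell$.

**Lemma 1.** *Let $\mu=1+\beta/\rho$. For any weights $\pi(t)$, any agent $i$ and any strict agent $j$,*
$$W_i(t)+\|y_i\|_t^2+\|r_i\|_t^2\le C(E_0+\|\ell\|_t^2),\qquad\|\ell\|_t^2\le\mu^2\|r_j\|_t^2+CE_0. \tag{6}$$

*Proof.* We have $\dot W_i=-(\rho+\sigma)y_i^2+\beta\ell y_i\le-\frac{\rho+\sigma}2y_i^2+C\ell^2$. Integrating and using $W_i\ge0$ gives the first bound. The second follows from (4) and the identity
$$\mu^2r_j^2-\ell^2-\frac{2\mu}\beta(u_jy_j-\rho y_j^2)=\Big(1+\frac{2\rho}\beta\Big)\Big(y_j+\frac\beta\rho r_j\Big)^2 .\qquad∎$$

This suggests moving weight towards the agents with large effort. For $\eta\in(0,1]$, we use
$$\dot\pi_i=\frac\eta Z\Big[\pi_i(r_i^2-q)+\eta q\Big(\frac1n-\pi_i\Big)\Big],\qquad\pi_i(0)=\frac1n. \tag{7}$$
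This is a multiplicative-weights update with the fixed-share term of [16]. It preserves $\sum_i\pi_i=1$ and the bound $\pi_i\ge\eta/((1+\eta)n)$.

For $y\in L_{2e}$, the equations for $\pi$ and $\|r_i\|_t^2$ are locally Lipschitz in these variables with locally integrable coefficients, and the variables stay bounded on bounded intervals. They therefore have a unique global solution. The same holds in the loop (2), where $r_i=\frac a{a+\beta}\sum_k\pi_k(w_i-w_k)$. So (5), (7) is a relative feedback.

**Theorem 3.** *Let Assumption 1 hold with $\sigma/\rho<s_*$. There are $\eta,C,p>0$, depending only on $\rho$ and $\sigma$, with the following property. If at least $g$ agents are strict, then the protocol (5), (7) satisfies (3) with $\gamma=C(n/g)^p$.*

*Proof.* Put $Z_*=\max(1,E_0)$. By (6), it suffices to show $Z(T)\le C(n/g)^pZ_*$. We may assume $Z(T)>Z_*$. Let $t_0$ be the first time with $Z(t_0)=Z_*$. For $t\ge t_0$, (6) gives $W_i(t)\le CZ(t)$ for all $i$.

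We use a weighted sum of storages as in [17], namely $W=\sum_i\pi_iW_i$. Here the weights move, so they can shift towards agents that have stored much energy. The division by $Z$ in (7) controls this effect. The positive terms in (7) sum to $\eta(1+\eta)q/Z$, so $\sum_i\dot\pi_iW_i\le C_0\eta q$ for $t\ge t_0$, with $C_0$ independent of $\eta$. Since $\sum_i\pi_ir_i=0$,
$$\dot W\le-(\rho+\sigma-C_0\eta)q+\sigma\ell^2 .$$
Integrating and using (6), we find for each strict $j$ that
$$(\rho+\sigma-C_0\eta)\int_{t_0}^tq\le\sigma\mu^2\|r_j\|_t^2+CZ_* . \tag{8}$$
The threshold enters through the identity
$$\frac{\sigma\mu^2}{\rho+\sigma}=\frac{4\sigma(\rho+\sigma)}{\rho^2},$$
whose right side is less than $1$ exactly when $\sigma/\rho<s_*$. Fix $\eta$ so small that $(1+\eta)\sigma\mu^2<\rho+\sigma-C_0\eta$. Then
$$F(t):=\int_{t_0}^t\big(r_j^2-(1+\eta)q\big)\ge c\|r_j\|_t^2-CZ_*\ge c_1Z(t)-C_1Z_* .$$
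The first inequality follows from (8). The second uses $Z(t)\le C(Z_*+\|r_j\|_t^2)$, which follows from (6).

By (7), $\frac d{dt}\log\pi_j\ge\eta\dot F/Z$. Integration by parts gives
$$\int_{t_0}^T\frac{\dot F}Z=\frac{F(T)}{Z(T)}+\int_{t_0}^T\frac{F\dot Z}{Z^2}\ge c_1\log\frac{Z(T)}{Z_*}-C_1 .$$
Since $\pi_j(t_0)\ge\eta/(2n)$, summing $\pi_j(T)$ over the strict agents yields
$$1\ge\frac{g\eta}{2n}e^{-\eta C_1}\Big(\frac{Z(T)}{Z_*}\Big)^{\eta c_1}.$$
This is the required bound, with $p=1/(\eta c_1)$. ∎

Taking $g=1$ proves Theorem 2 ii).

**Remark 1.** The protocol does not use $g$. On the complete graph, every agent can run its own copy without communication. Its relation to network optimization is as follows. Let $K_i^\star$ be the integral functions of [1]. For frozen $\pi$, the steady states of (5) are the critical points of
$$\sum_i\pi_iK_i^\star(\mathrm y_i)+\frac\beta2\sum_{i<k}\pi_i\pi_k(\mathrm y_i-\mathrm y_k)^2 .$$
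Thus (7) reweights the agents' costs in a network-regularized potential problem. We claim finite gain for the closed loop, but not passivity.

### C. Switching Leaders for Arbitrary Shortage

For general $\sigma/\rho$, we try the agents as leaders in turn, following the idea of [10].

*Proof of the upper bound in Theorem 2 iv).* Fix $M>1$. While $M^m\le Z<M^{m+1}$, apply (5) with all the weight on agent $m\bmod n$. There are finitely many switches on bounded intervals, also in the loop (2), so this is a relative feedback.

Let $t_1$ be the first time at which a strict agent $j$ takes the lead with $Z\ge Z_*=\max(1,E_0)$. Up to that time, or up to $T$ if there is none, $Z\le M^nZ_*$. While $j$ leads, $u_j=0$ and $\ell=y_j$. By (4) and (6),
$$\rho\int_{t_1}^t\ell^2\le W_j(t_1)\le CZ(t_1),\qquad\|\ell\|_{t_1}^2\le CZ(t_1).$$
Hence (6) gives $Z(t)\le C_2Z(t_1)$, with $C_2$ independent of $M$. If $M>C_2$, there is no further switch. So $Z(T)\le M^{n+1}Z_*$, and (6) completes the proof. ∎

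A variant gives convergence in the equilibrium-independent setting of [1], where the agents need not share an operating point.

**Proposition 1.** *Suppose the indices in Assumption 1 hold with respect to every steady-state pair, in place of $(0,0)$. Suppose these pairs form the graph $\mathrm u=k_i^{-1}(\mathrm y)$ of a continuous function on $\mathbb R$. There is a relative feedback, depending only on $n,\rho,\sigma$, such that every solution on $[0,\infty)$ with $v=0$ has $u_i-\mathrm u_i,\ y_i-\mathrm y_i\in L_2$ for some steady-state pairs $(\mathrm u_i,\mathrm y_i)$.*

*Proof.* In term $m=1,2,\dots$, starting at time $t_m$, apply (5) with leader $m\bmod n$. Put $A_m=1+t_m+\|r\|_{t_m}^2$, and end the term when $\min_{\mathrm r\in\mathbb R^n}\int_{t_m}^t|r-\mathrm r|^2$ reaches $mA_m$.

By (1), each $k_i^{-1}$ has slopes at least $-\sigma$, and at least $\rho$ for a strict agent $j$. Since $\beta>\sigma$, there is a steady state with $k_j^{-1}(\mathrm y_j)=0$ and $k_i^{-1}(\mathrm y_i)=-\beta(\mathrm y_i-\mathrm y_j)$ for all $i$. Inequality (1) for agent $j$ gives $\|y_j-\mathrm y_j\|_{t_m}^2=O(A_m)$, uniformly in $m$. As $y_i=y_j+r_i-r_j$, all storage functions for this steady state are $O(A_m)$ at time $t_m$.

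In a term led by $j$, (1) then gives $\int(y_j-\mathrm y_j)^2=O(A_m)$. The first estimate of Lemma 1, applied to deviations from the steady state, gives the same bound for the other agents. For large $m$ such a term cannot end, so there is a last term.

In the last term the minimizing vectors $\mathrm r$ stay bounded as $t\to\infty$, and any limit point satisfies $r-\mathrm r\in L_2$. Put $\mathrm u=-\beta\mathrm r$. Since $k_j^{-1}$ is onto, (1) shows that $y_j$ is a constant plus an $L_2$ signal. Hence so is every $y_i$, and we now let $\mathrm y_i$ denote these constants. Averaging (1) over time gives, for every $\mathrm y'\in\mathbb R$,
$$(\mathrm u_i-k_i^{-1}(\mathrm y'))(\mathrm y_i-\mathrm y')+\sigma(\mathrm y_i-\mathrm y')^2\ge0 .$$
Dividing by $|\mathrm y_i-\mathrm y'|$ and letting $\mathrm y'\to\mathrm y_i$ from each side gives $\mathrm u_i=k_i^{-1}(\mathrm y_i)$. ∎

## IV. Limitations of Relative Feedback

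We return to the original $\rho,\sigma$ and fix a relative feedback with gain $\gamma\ge1$. Replacing $\Pi(\cdot)$ by $\theta^{-1}\Pi(\theta\,\cdot)$ keeps $\gamma$ and divides $b$ by $\theta^2$, since Assumption 1 is invariant under scaling of the signals. We may therefore assume $b\le1$.

### A. Reduction to Energy Budgets

We drive the controller through the static loop (2). We then reinterpret the recorded signals as the undisturbed response of other agents, among which a chosen agent $j$ is strict.

Fix $a>\rho$, to be chosen below in terms of $\rho$ and $\sigma$. Given $w$, let $(u,y^0)$ solve (2), and put
$$\Lambda=1+\frac{2\sigma}a,\qquad\lambda=\frac{\Lambda^2\sigma(a-\rho)}{\rho(a+\sigma)},\qquad z=w+\frac{1+\Lambda}{a\Lambda}u .$$
Define the *budgets*
$$B_{ij}(t)=1+\int_0^t\Big[\Lambda^2(z_i-w_j)^2-(w_i-w_j)^2+\lambda(z_j-w_j)^2\Big]. \tag{9}$$
Call $j$ *viable* at time $T$ if $B_{ij}(t)\ge0$ for all $i\in\mathbb V$ and all $t\le T$.

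**Lemma 2.** *There is a number $\Gamma=C\gamma$ such that, for every $w$, any two indices $j,j'$ that are viable at time $T$ satisfy $\|w_j-w_{j'}\|_T^2\le\Gamma$.*

*Proof.* Let $j$ be viable. For $\Omega>0$ put
$$y=y^0-\Big(w_j+\frac{u_j}a\sqrt{\frac{2(a-\rho)}\rho}\,\sin\Omega t\Big)\mathbf 1 .$$
Then $\mathcal E^Ty=\mathcal E^Ty^0$, so $u=\Pi(\mathcal E^Ty)$. Let $\nu=a^2/(4(a+\sigma))$ and $\tilde y_i=y_i^0-w_j=u_i/a+w_i-w_j$. Expanding both sides shows that
$$u_i\tilde y_i+\sigma\tilde y_i^2=\nu\big[\Lambda^2(z_i-w_j)^2-(w_i-w_j)^2\big].$$
By the Riemann–Lebesgue lemma, as $\Omega\to\infty$ and uniformly in $t\le T$,
$$\int_0^t(u_iy_i+\sigma y_i^2)\to\nu(B_{ij}(t)-1),\qquad\int_0^t(u_jy_j-\rho y_j^2)\to0 .$$
Set $\rho_j=\rho$ and $\rho_i=-\sigma$ for $i\ne j$. For large $\Omega$, the signals $p_i=u_i-\rho_iy_i$ satisfy $\int_0^tp_iy_i\ge-\nu-1$ on $[0,T]$.

As in converse small-gain arguments [18], we build time-varying systems from these signals. For agent $i$ put
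$$x^{(1)}=\varepsilon\int_0^tp_i,\qquad x^{(2)}=\Big(2(\nu+2)+2\int_0^tp_iy_i-(x^{(1)})^2\Big)^{1/2},$$
with $\varepsilon>0$ so small that $x^{(2)}\ge1$ on $[0,T]$. Let $h(t)=\big(\varepsilon,\ (y_i-\varepsilon x^{(1)})/x^{(2)}\big)^T$, continued by $(\varepsilon,0)^T$ after $T$. Differentiating shows that $x=(x^{(1)},x^{(2)})$, $u_i$ and $y_i$ form a trajectory of
$$\dot x=h(t)(u_i-\rho_iy_i),\qquad y_i=h(t)^Tx. \tag{10}$$
This system has index $\rho_i$ with storage $|x|^2/2$, whose initial value is $\nu+2$.

So (3) applies with $v=0$ and gives $\|y_1\|_T^2\le(\nu+3)\gamma$. Letting $\Omega\to\infty$, we obtain $\|y_1^0-w_j\|_T^2\le(\nu+3)\gamma$. The same holds for $j'$, so $\Gamma=4(\nu+3)\gamma$ works. ∎

**Remark 2.** The agents (10) have index $\rho_i$ with respect to every steady-state pair $(\rho_i\mathrm y,\mathrm y)$, with storage $\frac12|x-(\mathrm y/\varepsilon,0)|^2$. If $w$ and $u$ are smooth, then $h$ on $[0,T]$ is a smooth function of the state of a slow harmonic oscillator. Adding that oscillator, with unit energy, makes the agents smooth and time-invariant, with positive definite quadratic storage.

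We construct $w$ on successive unit intervals, called *slots*. Fix a smooth $\phi$ supported in $(0,1)$ with $\int\phi^2=1$. To *play* $\omega\in\mathbb R^n$ means to set $w=\omega\phi$, shifted to the next slot. By causality, $\omega$ may depend on all earlier slots.

Let $\hat z_i$ be the point of $[\min_k\omega_k,\max_k\omega_k]$ nearest to $\int z_i\phi$. On the slot, for all $i$ and $j$,
$$\int(z_i-w_j)^2\ge(\hat z_i-\omega_j)^2,\qquad\int(w_i-w_j)^2=(\omega_i-\omega_j)^2. \tag{11}$$
In particular, $B_{ij}$ never falls by more than $(\omega_i-\omega_j)^2$ within a slot.

We control weighted sums of budgets, in the manner of Blackwell's approachability argument [19]. Given weights $d_{ij}\ge0$, let $D_i=\sum_jd_{ij}$. Let $m_i$ and $V_i$ be the mean and variance of the numbers $\omega_j$ under the weights $d_{ij}/D_i$, both taken as zero if $D_i=0$. For every real $x$,
$$\sum_jd_{ij}(x-\omega_j)^2=D_i\big[(x-m_i)^2+V_i\big]. \tag{12}$$

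### B. Superpolynomial Gain above the Threshold

Assume $\sigma/\rho>s_*$. Since $1+2s_*=\sqrt2$, we can fix $a>\rho$ with $\Lambda^2>2$.

To see why the number $2$ matters, take many independent unit signals $w_j$. They have squared distance $2$ from each other and about $1$ from their mean. If every $z_i$ is that mean, all budgets grow. A general controller can instead aim each $z_i$ at a different $w_j$. The next lemma handles every such choice, at a total cost of order $\sqrt N$ for $N$ indices.

**Lemma 3.** *Let $J\subseteq\mathbb V$ have $N\ge1024$ elements. Let $d_{ij}\ge0$, for $i\in\mathbb V$ and $j\in J$, satisfy $\sum_id_{ij}\le1$. There is a random vector $\omega$ with finitely many values and $|\omega_i|\le\sqrt N$ such that:*

a) *For $i,j\in J$ we have $\mathbf E\omega_j^2=1$ and $\mathbf E\omega_i\omega_j\ge0$. Moreover, $\mathbf E\big(\sum_{j\in J}\omega_j\big)^2\le N^2/256$.*

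b) *For every function $\hat z$ of $\omega$,*
$$\mathbf E\sum_{i,j}d_{ij}\big[(\omega_i-\omega_j)^2-2(\hat z_i-\omega_j)^2\big]\le64\sqrt N .$$

*Proof.* We first build a Markov chain on $J$ in which no state carries much flow. The capping rule resembles that of the divisible sandpile [20]. Let $H=\sqrt N/32\geq 1$. By Brouwer's theorem there is $h\in[0,H]^J$ with
$$h_k=\min(H,f_k/D_k),\qquad f_k=1+\sum_{i\in J}h_id_{ik},$$
where $f_k/0=\infty$. Note that $1\le f_k\le1+H\le\sqrt N/16$.

Define $Q_{ik}=h_id_{ik}/f_i$ on $J\times J$. Its row sums are $1-\delta_i$, with $\delta_i\in[0,1]$, and
$$f^T(I-Q)=\mathbf 1^T .$$
Thus $f^TQ\le\frac H{1+H}f^T$, so $Q^m\to0$. The matrix $G=(I-Q)^{-1}$ satisfies $G\ge I$ entrywise, and its column sums are $f_k$. Also $\sum_if_i\delta_i=N$. If $\delta_i>0$, then $h_i=H$ and $f_i\ge HD_i$. Hence
$$\sum_{i\in J}D_i\delta_i\le N/H=32\sqrt N. \tag{13}$$

Let $\xi_k=\pm\sqrt{s_k}$ with independent fair signs. Put $\omega=G\xi$ on $J$ and $\omega_i=m_i$ outside $J$. For $i\in J$ we then have
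$$\omega_i=(1-\delta_i)m_i+\xi_i,\qquad\mathbf E\omega_i^2=\sum_kG_{ik}^2s_k .$$
Choose $s$ to be a fixed point of the map $s_i\mapsto\max\big(0,\ s_i+1-\sum_kG_{ik}^2s_k\big)$, which sends $[0,1]^J$ to itself. Then $e_i:=(\mathbf E\omega_i^2)^{1/2}-1$ is nonnegative, and it vanishes if $s_i>0$. If $s_i=0$, then $\omega_i=(Q\omega)_i$, and the triangle inequality gives $e_i\le(Qe)_i$. So $0\le e\le Qe$, which forces $e=0$.

The Cauchy–Schwarz inequality now gives $|\omega_i|\le\sqrt N$. The covariances are nonnegative because $G\ge0$. Finally, $\mathbf E(\sum_J\omega_j)^2=\sum_kf_k^2s_k\le N^2/256$. This proves a).

By (12), row $i$ of the sum in b) is at most $D_i[(\omega_i-m_i)^2-V_i]$. This is nonpositive for $i\notin J$. For $i\in J$ with $D_i>0$, we have $\mathbf EV_i=1-\mathbf Em_i^2$, so its expectation is
$$2D_i\,\mathbf E[m_i(m_i-\omega_i)]=2D_i\big(\delta_i\mathbf Em_i^2-\mathbf E\,m_i\xi_i\big)\le2D_i\delta_i .$$
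Here $\mathbf Em_i^2\le1$, and $\mathbf E\,m_i\xi_i\ge0$ because $G\ge0$. Now (13) gives b). ∎

We alternate between two situations, each referring to the end of a finite sequence of slots.

- A set $J$ *has level* $B$ if its members are viable and $B_{ij}\ge B$ for all $i\in\mathbb V$ and $j\in J$.
- Disjoint nonempty sets $J_+,J_-$ are *$Y$-separated* if their union has a positive level, and $B_{ij}\ge Y$ whenever one of $i,j$ lies in $J_+$ and the other in $J_-$.

**Lemma 4.** *Suppose a set $J$ of $N\ge1024$ indices has level $B>0$. Then further slots produce $Y$-separated sets, each of size at least $N/16$, with $Y=cB\sqrt N/\log^2N$.*

*Proof.* Put $B'=B/\Lambda^2$ and $\tau=B'\sqrt N/512$. We play $T$ slots of the form $\varepsilon\omega$, where $\varepsilon^2=\tau/T$ and $T$ is large. Let $L_{ij}$ be the running sum, over these slots, of
$$(\varepsilon\omega_i-\varepsilon\omega_j)^2-2(\hat z_i-\varepsilon\omega_j)^2 .$$
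Each summand has absolute value at most $8N\varepsilon^2$. For $j\in J$ let
$$\Psi_j=\varepsilon\log\Big(1+\sum_ie^{L_{ij}/\varepsilon}\Big),\qquad d_{ij}=\frac{\partial\Psi_j}{\partial L_{ij}} .$$
Once $\max_iL_{ij}>B'$, we declare $j$ lost, freeze $\Psi_j$, and set $d_{ij}=0$ for all $i$. In each slot we draw $\omega$ from Lemma 3, using the current weights and the original set $J$.

By Lemma 3 b) and Taylor's formula, the expected increase of $\sum_j\Psi_j$ in one slot is at most $64\sqrt N\varepsilon^2+O(\varepsilon^3)$ as $T\to\infty$. So at the end $\mathbf E\sum_j\Psi_j\le64\sqrt N\tau+O(\varepsilon)$. Every $\Psi_j$ is nonnegative, and $\Psi_j>B'$ if $j$ is lost. The expected number of lost indices is therefore at most $N/8+o(1)$.

Let $\bar C_{ij}$, for $i,j\in J$, be the average over the slots of the conditional expectation of $\omega_i\omega_j$. This matrix has unit diagonal and nonnegative entries, whose sum is at most $N^2/256$. The difference $\frac1\tau\int w_iw_j-\bar C_{ij}$, with the integral taken over the new slots, is an average of $T$ bounded martingale differences. It tends to zero in probability. For large $T$ we can thus fix an outcome in which at most $N/2$ indices are lost and all these differences are at most $1/8$ in absolute value.

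Let $X_{ij}$ be the running integral of $(w_i-w_j)^2$ over the new slots. If $j$ is not lost, then (9) and (11) give, at the end of each slot,
$$B_{ij}\ge B+\frac{\Lambda^2}2(X_{ij}-L_{ij})-X_{ij}\ge\frac B2+\Big(\frac{\Lambda^2}2-1\Big)X_{ij}. \tag{14}$$
Within a slot the fall is at most $4N\varepsilon^2<B/2$. So all indices that are not lost remain viable.

It remains to find two large sets of them that are far apart in the final pseudometric $\sqrt{X_{ij}}$. If $U\subseteq J$ has squared diameter at most $\tau/2$, then $\bar C_{ij}\ge1/2$ on $U\times U$. Hence $|U|\le N/8$.

We use region growing [21], with step $\Delta$ given by $\Delta^2=\tau/(8\log_2^2N)$. Start from the indices that are not lost. Pick a remaining index, and let $U_m$ be the set of remaining indices within distance $m\Delta$ of it. The least $m\ge0$ with $|U_{m+1}|\le2|U_m|$ is at most $\log_2N$. Keep $U_m$ as a piece, remove $U_{m+1}$ from the remaining indices, and repeat.

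The pieces are more than $\Delta$ apart and contain at least $N/4$ indices in total. Each has squared diameter at most $\tau/2$, and thus at most $N/8$ members. Assign each piece in turn to the smaller of two groups. The group sizes differ by at most $N/8$, so each is at least $N/16$. By (14), the groups are $Y$-separated with $Y=(\Lambda^2/2-1)\Delta^2$. ∎

The second step uses the last term of (9): any effort spent on agent $j$ raises all the budgets $B_{ij}$.

**Lemma 5.** *Let $P$ be a positive integer with $(5/4)^{P-1}>2\Gamma$. Suppose $J_\pm$ are $Y$-separated, with $Y\ge1$ and $|J_\pm|\ge N'>0$. Then $Y\le2\Gamma$, and further slots produce a set of at least $N'/P$ indices with level $\lambda Y/128$.*

*Proof.* A *round* consists of $T$ slots, where $T$ is large and $4T\varepsilon^2=Y/2$. In each slot we play $\omega_i=\pm\varepsilon$ for $i\in J_\pm$. Every other index $i$ plays $0$ in the first slot, and afterwards the value $\hat z_i$ from the previous slot.

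Fix $j\in J_+\cup J_-$, and disregard the last term of (9) during the round. If $i$ is in the same group as $j$, then $B_{ij}$ does not fall. If $i$ is in the other group, it falls by at most $Y/2$. If $i$ is in neither, (11) shows that its cost in each slot after the first is covered by its gain in the preceding slot, so $B_{ij}$ falls by at most $\varepsilon^2$. For large $T$, all these budgets stay positive. Lemma 2, applied to one index from each group, gives $Y/2\le\Gamma$.

Call $i\in J_+\cup J_-$ *active* if $\int(z_i-w_i)^2>Y/128$ over the round. Restoring the last term of (9) shows that the set of active indices has level $\lambda Y/128$. If it has at least $N'/P$ members, we are done.

Otherwise, remove the active indices from the groups. If $i$ remains and $j$ is in the other group, then over the round $\|z_i-w_j\|\ge\frac78\sqrt{Y/2}$. So $B_{ij}$ has increased by at least
$$\Big(2\cdot\frac{49}{64}-1\Big)\frac Y2>\frac Y4 .$$
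We repeat the round with $5Y/4$ in place of $Y$. If the first $P-1$ rounds all had fewer than $N'/P$ active indices, both groups would still be nonempty. Round $P$ would then give $(5/4)^{P-1}Y\le2\Gamma$, a contradiction. ∎

*Proof of Theorem 2 iii).* Let $n$ be large. We may assume $\Gamma\le e^{\log^2n}$, since otherwise the claimed bound holds for $\gamma$. We can then choose $P$ in Lemma 5 with $16P\le\log^3n$.

Initially $\mathbb V$ has level $1$. Suppose a set of $N\ge\sqrt n$ indices has level $B\ge1$. Lemmas 4 and 5 produce a set of at least $N/\log^3n$ indices with a level $B^+$ satisfying
$$n^{1/5}B\le B^+\le\lambda\Gamma/64 .$$
This step can be carried out at least $\log n/(6\log\log n)$ times. Hence $\lambda\Gamma/64\ge n^{\log n/(30\log\log n)}$. Since $\Gamma=C\gamma$, the claim follows. ∎

### C. Shortage Larger than the Surplus

*Proof of the lower bound in Theorem 2 iv).* Let $s=\sigma/\rho>1$ and $a=2\rho$. Then $\Lambda^{-2}+\lambda^{-1}=2/(s(1+s))<1$. Fix $\vartheta\in(0,1)$ with $\Lambda^{-2}+(\vartheta\lambda)^{-1}\le1$.

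Let $\hat B_{ij}\le B_{ij}$ be the values obtained from (9), at the ends of slots, by substituting the right sides of (11). We maintain a set $J$, initially $\mathbb V$, and the potential
$$\Psi=\sum_{i\in\mathbb V,\,j\in J}\hat B_{ij}^{-p},\qquad p=\log n .$$
Let $d_{ij}$ be proportional to $\hat B_{ij}^{-p-1}$ on $\mathbb V\times J$, with total sum $1$. Put $c_j=\sum_id_{ij}$, and $c_j=0$ for $j\notin J$. While $|J|>2$, we take one of two steps.

*Removal.* If some $c_j\ge1-\vartheta$, remove $j$ from $J$. The terms of $\Psi$ are proportional to $d_{ij}^{p/(p+1)}$. These numbers sum to at least $c_j$ over column $j$. By Hölder's inequality, their total is at most $n^{2/(p+1)}\le e^2$. So $\Psi$ is multiplied by at most $1-(1-\vartheta)e^{-2}$.

*Slot.* Suppose instead that all $c_j<1-\vartheta$. The set $U=\{j\in J:c_j\ge\vartheta D_j\}$ has $\sum_{j\in U}c_j\ge1-\vartheta$, so it contains two indices $j_0,j_1$. Play $\omega\in[0,\varepsilon]^n$ with $\omega_{j_0}=0$, $\omega_{j_1}=\varepsilon$, and $\omega_i=m_i$ for all other $i$. Such a vector exists by Brouwer's theorem. By (12), the $d$-weighted sum of the increments of $\hat B_{ij}$ is at least
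$$\sum_i\Big(D_i\big[\Lambda^2(\hat z_i-m_i)^2-(\omega_i-m_i)^2\big]+\lambda c_i(\hat z_i-\omega_i)^2\Big).$$
The terms with $\omega_i=m_i$ are nonnegative. The terms for $j_0$ and $j_1$ are nonnegative by the Cauchy–Schwarz inequality and the choice of $\vartheta$. So the first-order change of $\Psi$ is nonpositive.

Initially $\Psi=n^2$. As long as $\Psi\le2n^2$, we have $\hat B_{ij}\ge e^{-3}$ for all $j\in J$. For small $\varepsilon$, the members of $J$ then stay viable through the next slot, and that slot multiplies $\Psi$ by at most $1+O(\varepsilon^4)$ as $\varepsilon\to0$ with $n$ fixed. Each slot adds $\varepsilon^2$ to the squared distance of a viable pair, so by Lemma 2 there are at most $n^2\Gamma/\varepsilon^2$ slots. For small $\varepsilon$, they multiply $\Psi$ by at most $2$ in total. By induction, $\Psi\le2n^2$ throughout.

The process thus reaches $|J|=2$ with $\Psi\le2n^2e^{-c(n-2)}$. The set $J$ then has level $B=e^{-3}e^{c(n-2)/\log n}$. Play one more slot, with $\omega_j=\sqrt B$ for one $j\in J$ and all other entries zero. Both members of $J$ stay viable, so $B\le\Gamma$ by Lemma 2. ∎

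## V. Case Study

The traffic model of [22], in the form used in [1], has agents $\dot x_i=\kappa_i(-x_i+V_i^0+V_i^1u_i)$. Here $x_i$ is a velocity, and $\kappa_i<0$ describes a drowsy driver. Take $V_i^1=1/\kappa_i$ and a common preferred velocity $V^0$, which the controller need not know. With $y_i=x_i-V^0$ and storage $y_i^2/2$, agent $i$ has index $\kappa_i$. No vehicle measures its own velocity.

Let attentive drivers have $\kappa_i=1$ and drowsy drivers have $\kappa_i=-1/5$. The sum condition requires more than one sixth of the drivers to be attentive. Since $1/5<s_*$, Theorem 3 gives a polynomial gain with a single attentive driver. If one percent of the drivers are attentive, the gain is bounded independently of the number of vehicles. Unequal preferred velocities and the bounded $\tanh$ couplings of the model can be included in $v$. Then (3) gives
$$\limsup_{T\to\infty}\frac1T\|x_i-V^0\|_T^2\le\gamma\max_k\sup_tv_k(t)^2 .$$

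Now suppose the designer knows only that all indices are at least $-1/4$ and that one is at least $1$. Since $1/4>s_*$, Theorem 2 shows that no relative feedback guarantees a polynomial gain over all agents with these indices. This lower bound concerns the whole class, rather than the first-order model alone.

## VI. Conclusion

We studied relative feedback for passivity-short agents among which one unidentified agent is strictly passive. The positive-sum condition of Sharf and Zelazo is exactly what finite-dimensional LTI control requires. Nonlinear control always achieves a finite gain without self-sensing. The optimal gain is at most polynomial in the network size when the ratio of shortage to surplus is below $(\sqrt2-1)/2$, and superpolynomial when the ratio is above it.

Several questions remain. We have not decided the critical ratio itself, or the exact growth of the gain for $s_*<\sigma/\rho\le1$. The exponent in Theorem 3 is not optimized, and the value given by its proof diverges at the threshold. Our protocols use all the relative outputs, and the corresponding threshold for nearest-neighbor protocols on sparse graphs is unknown.
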